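# Erasure Multicast With Guaranteed Delivery: What Does the Full History Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source multicasts status updates to $n$ nodes over i.i.d. erasure links with public, instantaneous feedback. Every node wants fresh information, and $k$ priority nodes must also decode every update. If the source waits for the priority nodes, the average age grows like $\log k$. We determine what the delivery guarantee costs when the source may use zero-error codes across updates.

For single-packet updates over a sufficiently large field, we find the exact infimum of the average age over all sampling policies and codes with finite average backlog. It depends on neither $n$ nor $k$, and it becomes $3/(2\lambda)$ in the limit of exponential $(\lambda)$ link delays. For periodic multi-packet updates, we deliver every update to every node while keeping the age sample paths of the scheme that discards late updates. This works at every period whose rate is below capacity if the erasure probability is at most $1/2$, and with half a packet of slack per update otherwise.

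These codes keep an exponentially large backlog of undelivered updates, and this is unavoidable. For single-packet updates, every zero-error code, linear or not, whose node-averaged age is within a small fixed gap of the infimum has average backlog $e^{\Omega(n)}$, even with only one priority node.

## I. Introduction

One stream of status updates often serves two kinds of receivers. A nearby vehicle needs only the latest position of a car, while a traffic recorder needs the whole trajectory. The first requirement is measured by the age of information [1], the time since the generation of the newest update that a receiver holds. The second is reliable delivery. They compete for the channel, since a slot spent repairing an old update appears to be lost to the newest one.

The conflict was quantified for erasure links by Yates, Najm, Soljanin and Zhong [2]. Sending each update until every receiver decodes it is reliable, but the age grows with the number of receivers. Sending each update for a fixed number of slots, the *fixed redundancy* scheme, avoids this growth but loses updates. Zhong, Yates and Soljanin [3] restricted the guarantee to $k$ priority nodes. For exponential $(\lambda)$ delays, they showed that waiting for these nodes gives every node the average age

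$$\frac1\lambda+\frac{H_k}{2\lambda}+\frac{H_k^{(2)}}{2\lambda H_k},\tag{1}$$

where $H_k=\sum_{i\le k}1/i$ and $H_k^{(2)}=\sum_{i\le k}1/i^2$. Earliest-$k$ stopping [4], deadlines [5] and adaptive preemption [6] lower the age by giving up the guarantee. These schemes all encode each update separately. Coding across flows was shown to reduce age in [7], where each user wants a different stream.

This paper asks for the smallest age compatible with the guarantee. For single-packet updates, reliability caps the sampling rate at the capacity of one link, which gives a lower bound $\Delta^*$ (Theorem 1). We show that any number of nodes can approach $\Delta^*$ simultaneously (Theorem 2). The source adds repair information to the current packet in a form that every node still waiting for the current update can cancel. Under the rate conditions stated in the abstract, the same code makes fixed redundancy reliable for multi-packet updates without changing any age (Theorem 3). The cost moves to the backlog: for single-packet updates, approaching $\Delta^*$ requires $e^{\Theta(n)}$ updates to await delivery on average (Theorems 2 and 4).

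Our construction is related to network coding with feedback. Online network coding [8] delivers every packet at any rate below capacity, with a delay at each node that does not grow with $n$. It therefore already removes the $\log k$ growth. However, a node is sure to decode only when it has caught up, so new updates wait behind old ones. Instant decoding of an innovative packet at every reception is possible for two receivers but not for three [9]. The idea of sorting packets by the receivers that know them is used in [10], [11]. Here we sort whole batches by means of a coupling theorem of Strassen [12].

Exponential lower bounds are known for restricted coded caching schemes [13] and for linear regenerating codes [14]. Our converse uses the common part of Gács and Körner [15]. Its geometric shrinking step resembles the subspace arguments of [14] and [16].

## II. Problem Formulation

In each slot $t=1,2,\ldots$, the source broadcasts one packet, which is a symbol of a finite alphabet $\mathcal A$. Each of $n$ nodes receives it with probability $p\in(0,1)$, independently across nodes and slots. Let $q=1-p$. Nodes $1,\ldots,k$ form the priority group, where $1\le k\le n$.

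Update $j$, denoted $W_j$, consists of $K$ uniform symbols, independent of each other and of everything else. It is generated at the start of slot $T_j$, where $1=T_1<T_2<\cdots$. Slots $T_j,\ldots,T_{j+1}-1$ form *service interval* $j$, of length $Y_j$. We set $T_0=0$ and $Y_0=1$.

The *control history* consists of the past erasures at all nodes and a shared random seed. It is known to the source and to all nodes, so we ignore header overhead. A *scheme* uses the control history to decide when to generate an update and which function of the existing updates to send. A node *holds* an update if it can compute it without error from its received packets and the control history.

Our lower bounds apply to every alphabet. Our constructions use service intervals of length at most some $h$, and take $\mathcal A$ to be a field with more than $\max(n,h)$ elements.

Let $u_i(t)$ be the largest $T_j$ among the updates held by node $i$ after slot $t$, or $0$ if there are none. The age is $\Delta_i(t)=t+1-u_i(t)$. The average ages of node $i$ and of the network are

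$$\Delta_i=\limsup_{t\to\infty}\frac1t\sum_{u\le t}\mathrm E[\Delta_i(u)],\qquad \Delta=\limsup_{t\to\infty}\frac1{nt}\sum_{i\le n}\sum_{u\le t}\mathrm E[\Delta_i(u)].$$

Let $J(t)$ count the updates generated by slot $t$. The *backlog* $B(t)$ counts those that some priority node does not yet hold, and

$$\bar B=\limsup_{t\to\infty}\frac1t\sum_{u\le t}\mathrm E[B(u)].$$

By Little's law, $\bar B$ is the sampling rate times the mean delivery delay in a stationary system.

**Definition 1.** A scheme is *reliable* if every priority node eventually holds every update, almost surely, and $\bar B<\infty$.

**Definition 2.** A scheme is *transparent* if each node holds update $j$ as soon as it has received $K$ packets in service interval $j$.

Fixed redundancy with a maximum distance separable (MDS) code is transparent but not reliable. We write $X$ for the number of slots a node needs to receive $K$ packets. For $K=1$, $X$ is geometric. If a slot lasts $p/\lambda$ seconds and $p\to0$, it becomes the exponential link delay of [3].

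## III. The Priority Constraint

We begin with the limit that reliability places on the sampling rate. Node 1 holds at least $J(t)-B(t)$ independent updates, so it has received at least $K$ times that many packets. Thus

$$K\,\mathrm E[J(t)]\le pt+K\,\mathrm E[B(t)].\tag{2}$$

Call $t$ *regular* if $\mathrm E[B(t)]\le\bar B+1$. A reliable scheme has infinitely many regular times.

For the rest of this section, let $K=1$. For a slot $u$ in interval $j$, let $s(u)=u-T_j$. Node $i$ is *blocked* in slot $u$ if it would not hold update $j$ even after receiving that slot's packet. Let $b_i(u)=Y_{j-1}$ if node $i$ is blocked, and $b_i(u)=0$ otherwise. Both $s(u)$ and $b_i(u)$ are determined before the erasures of slot $u$.

If node $i$ receives in slot $u$, then $\Delta_i(u)\ge1+s(u)+b_i(u)$. Its age then grows by one per slot until its next reception. Given the past, slot $u$ is its last reception up to time $t$ with probability $pq^{t-u}$. Hence

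$$\mathrm E[\Delta_i(t)]\ge\frac{1-q^{t+1}}p+\sum_{u=1}^t pq^{t-u}\,\mathrm E[s(u)+b_i(u)].\tag{3}$$

For a transparent scheme, $b_i=0$ and equality holds.

Summing (3) over the first $t+w$ slots gives each $u\le t$ a total weight of at least $1-q^w$. Letting $t\to\infty$ and then $w\to\infty$ yields

$$\Delta_i\ge\frac1p+\limsup_{t\to\infty}\frac1t\sum_{u\le t}\mathrm E[s(u)+b_i(u)].\tag{4}$$

The same bound holds for $\Delta$, with $b_i(u)$ replaced by its average $b(u)$ over the nodes.

Define

$$\ell=\lfloor1/p\rfloor,\qquad \Delta^*=\frac1p+\ell-\frac{p\ell(\ell+1)}2,\qquad \psi(y)=\frac{(y-\ell)(y-\ell-1)}2.$$

The function $\psi$ is nonnegative on the integers. For a horizon $t$, truncate the last interval so that $Y_1+\cdots+Y_{J(t)}=t$. Expanding $\psi$ gives

$$\sum_{u\le t}s(u)=\sum_{j=1}^{J(t)}\binom{Y_j}2=\Big(\Delta^*-\frac1p\Big)t+\sum_{j=1}^{J(t)}\psi(Y_j)+\binom{\ell+1}2\big(pt-J(t)\big).\tag{5}$$

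Writing $\mu_{k:k}$ for the expected maximum of $k$ independent copies of $X$, we obtain our first result.

**Theorem 1.** *Let $K=1$. Every reliable scheme has $\Delta\ge\Delta^*$, and $\Delta_i\ge\Delta^*$ at every node. If each packet is a function of only one update, then*

$$\Delta_i\ge\frac1p+\frac{\mu_{k:k}-1}2.$$

*Proof.* The first claim follows from (2), (4) and (5) along regular times.

For the second, give an update the weight $\mu_{r:r}$ if exactly $r$ priority nodes have received none of its packets, with $\mu_{0:0}=0$. This is the expected number of further transmissions needed to reach those nodes. The total weight rises by $\mu_{k:k}$ at each generation, falls by at most one per slot in conditional expectation, and is at most $\mu_{k:k}B(t)$. Therefore $\mathrm E[J(t)]\le t/\mu_{k:k}+\mathrm E[B(t)]$. Since $\sum_j\binom{Y_j}2\ge t^2/(2J(t))-t/2$, Jensen's inequality and (4) give the claim. ∎

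Thus no rule for interleaving separately encoded updates avoids the $\log k$ growth in (1). By contrast, the bound $\Delta^*$ uses only the capacity of one link.

## IV. Piggyback Coding

Now let $K$ be arbitrary. Let the interval lengths be i.i.d. copies of a positive integer variable $Y$, independent of the erasures, whose largest possible value is $h>K$. The source sends the current update with an $(h,K)$ MDS code.

A node that receives $N$ packets in an interval is left with the *deficit* $D=(K-N)^+$. A node that finishes after $x$ slots has, on average,

$$g(x)=p\,\mathrm E[(Y-x)^+]$$

spare receptions in that interval. We want spare receptions to repair old deficits. The difficulty is that the nodes that have not finished must already know whatever is added to the packet.

We give each old update a vector of labels $(a_1,\ldots,a_n)$, distributed like a vector of finishing times. Updates with the same labels form a batch. The batch is served in stages $r=h-1,\ldots,K$, and stage $r$ uses slots in which the finished nodes are exactly $\{i:a_i\le r\}$. Node $i$ then collects about $g(a_i)$ packets per update. If this covers its deficit, it decodes the batch before the later stages, in which it must cancel the batch. The following lemma makes this precise.

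**Lemma 1.** *Suppose that $(Y,D)$ can be coupled with a variable $\xi$, distributed as $\min(X,h)$ and independent of $Y$, so that for some $\epsilon\in(0,1/2)$,*

$$\mathrm E[D\mid\xi]\le(1-2\epsilon)\,g(\xi).\tag{6}$$

*Then for every $n$ there is a transparent linear scheme with these interval lengths that is reliable for all $n$ nodes. It has $\bar B\le e^{Cn}$, where $C$ does not depend on $n$. Its age sample paths equal those obtained by sending only the MDS code.*

The Appendix contains the proof. Condition (6) involves a single node, so checking it once gives a code for every network size.

**Theorem 2.** *Let $K=1$ and $\eta>0$. For all $n$ and $k$, there is a reliable linear scheme over a sufficiently large field with*

$$\Delta_i\le\Delta^*+\eta\quad\text{for every node }i,\qquad \bar B\le e^{Cn},$$

*where $C$ depends only on $p$ and $\eta$.*

*Proof.* Let $Y$ take values in $\{h-1,h\}$ with $p\,\mathrm E[Y]=1+\sigma$, where $\sigma>0$. Take $\xi$ independent of $Y$. Since $p\,\mathrm E[\min(X,y)]=1-q^y$,

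$$\bar g:=\mathrm E[g(\xi)]=\sigma+\mathrm E[q^Y],\qquad g(\xi)\le g(1)=q+\sigma.$$

Define $D\in\{0,1\}$ by

$$\Pr[D=1\mid Y,\xi]=q^Y g(\xi)/\bar g.$$

This is a probability, because $q^{h-1}(q+\sigma)\le q^h+\sigma\le\bar g$. It gives the required marginal $\Pr[D=1\mid Y]=q^Y$. Moreover, $\mathrm E[D\mid\xi]=(1-\sigma/\bar g)\,g(\xi)$, so Lemma 1 applies.

Now take $h=\ell+1$. Equality in (3) and the renewal-reward theorem give

$$\Delta_i=\frac1p+\frac{\mathrm E[Y(Y-1)]}{2\,\mathrm E[Y]}=\frac1p+\ell-\frac{\ell(\ell+1)}{2\,\mathrm E[Y]}.$$

Since $\ell\le1/p<\ell+1$, we can let $\mathrm E[Y]$ decrease to $1/p$. The right side then tends to $\Delta^*$. ∎

Theorems 1 and 2 show that the infimum of the age is $\Delta^*$ at priority and non-priority nodes alike.

For longer updates, we take $Y=h$ constant and compare the two tails of the binomial distribution.

**Lemma 2.** *Let $N$ be binomial $(h,p)$ with $ph>K+(\tfrac12-p)^+$. Then for $x=1,\ldots,K$,*

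$$\mathrm E\big[\min\big((K-N)^+,x\big)\big]<\mathrm E\big[\min\big((N-K)^+,x\big)\big].$$

This lemma is also proved in the Appendix. We combine it with the following form of Strassen's theorem [12], [17, Thm. 4.A.5]. If $D$ and $G$ take finitely many values and $\mathrm E[\min(D,x)]\le\mathrm E[\min(G,x)]$ for all real $x$, then they have a coupling with $\mathrm E[D\mid G]\le G$.

**Theorem 3.** *Let a $K$-packet update be generated every $h$ slots, where $ph>K$. If $K\ge2$ and $p<1/2$, assume also that $ph>K+\frac12-p$. For every $n$, there is a transparent linear scheme over a sufficiently large field that is reliable for all $n$ nodes and has exactly the age sample paths of fixed redundancy. It has $\bar B\le e^{Cn}$, where $C$ depends only on $K$, $h$ and $p$.*

*Proof.* For $K=1$, use the coupling in the proof of Theorem 2.

For $K\ge2$, let $X$ and $N$ come from the same erasure sequence, and let $\xi=\min(X,h)$. Then $g(\xi)=p(h-X)^+=\mathrm E[(N-K)^+\mid X]$. Lemma 2 and Jensen's inequality give

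$$\mathrm E[\min(D,x)]<\mathrm E[\min(g(\xi),x)],\qquad x=1,\ldots,K.$$

For small $\epsilon$, these inequalities persist with $G=(1-2\epsilon)g(\xi)$ in place of $g(\xi)$. The two sides agree for $x\le0$. The left side is linear between integers and constant beyond $K$, while the right side is concave and nondecreasing. So the weak inequality holds for all real $x$. Since $g$ is injective on $\{K,\ldots,h\}$, Strassen's theorem gives a coupling that satisfies (6). ∎

By (2), $ph\ge K$ is necessary even for one receiver. The threshold in Theorem 3 is therefore exact when $K=1$ or $p\ge1/2$.

## V. Backlog

We now show that every scheme approaching $\Delta^*$ needs an exponential backlog. The idea is to measure the part of the history that is missing at many nodes, and to show that packets which block few nodes can hardly reduce it.

Throughout this section, entropies are taken over the update contents with the control history fixed, in units of one packet. Expectations are over the control history.

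At a given time, let $W$ be the list of existing updates. Let $V_i$ be the list of packets received by node $i$, which is a function of $W$. For a parameter $z\in(0,1)$, define

$$\Phi=\max_Z\Big\{\frac1n\sum_{i=1}^nH(W\mid V_i,Z)-\frac z2H(W\mid Z)\Big\}.\tag{7}$$

The maximum is over the functions $Z$ of $W$ that determine $V_1$. These induce finitely many partitions, so there is a maximizer $Z^*$. We have

$$0\le\Phi\le H(W\mid V_1)\le KB,\tag{8}$$

where $B$ is the current backlog. Comparing $Z^*$ with $(Z^*,U)$ shows that every function $U$ of $W$ satisfies

$$\frac1n\sum_{i=1}^nH(U\mid V_i,Z^*)\ge\frac z2H(U\mid Z^*).\tag{9}$$

Put $\beta=z^2/4$ and $\delta=z^2/8$. The next lemma says that $Z^*$ nearly determines anything known to most of a random set of nodes.

**Lemma 3.** *There is a constant $c=c(z)>0$, increasing in $z$, with the following property. Let $R$ contain each node independently with probability $z$. With probability at least $1-e^{-cn}$, every function $\pi$ of $W$ that is determined by $V_i$ for all but at most $\beta n$ nodes $i\in R$ satisfies*

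$$H(\pi\mid Z^*)\le e^{-cn}H(W\mid V_1).$$

The proof is in the Appendix. The conclusion covers all such $\pi$ at once, so they may be chosen after $R$ is revealed. Any list $\Pi$ of at most $m$ such functions therefore satisfies

$$\mathrm E[H(\Pi\mid Z^*)]\le(m+1)e^{-cn}H(W\mid V_1).\tag{10}$$

On the exceptional event we have used $H(\Pi\mid Z^*)\le H(W\mid V_1)$.

Now let $K=1$, $m=2\ell$ and $z=q^m$. Call a slot *clean* if it is among the first $m$ slots of its interval and blocks at most $\beta n$ nodes. Call it *dirty* otherwise. Let $d(t)$ count the dirty slots up to time $t$.

**Lemma 4.** *For $K=1$, every scheme satisfies*

$$2p\,\mathrm E[d(t)]\ge\frac{z^2}2\mathrm E[J(t)]-\mathrm E[B(t)]-(m+1)e^{-cn}\sum_{u<t}\mathrm E[B(u)].$$

*Proof.* Consider interval $j$, truncated at $t$ if necessary. Let $W,V_i,Z^*,\Phi$ refer to the moment before $W_j$ is generated, and let $V_i',\Phi'$ refer to the end of the interval. Let $R$ be the set of nodes that receive nothing in slots $T_j,\ldots,T_j+m-1$, whether or not the interval lasts that long. Given the past, $R$ has the distribution in Lemma 3.

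The packet in a slot of this interval can be written as $\pi(W_j)$, where the map $\pi:\mathcal A\to\mathcal A$ is a function of $W$. Suppose the slot is clean and $i\in R$ is not blocked. Then $W_j$ can be recovered from $V_i$ and $\pi(W_j)$. Hence $\pi$ is a bijection, and its inverse is the decoder determined by $V_i$. So $V_i$ determines $\pi$. It follows that (10) applies to the list $\Pi$ of maps used in the clean slots.

Let $d_i$ count the dirty packets received by node $i$ in the interval, and let $\chi_i=\mathbf 1\{i\in R\}$. Let $Z'$ consist of $Z^*$, $\Pi$ and the dirty packets received by node 1, together with $W_j$ if $1\notin R$. Then $Z'$ determines $V_1'$, and

$$H(W,W_j\mid Z')\le H(W\mid Z^*)+\chi_1.\tag{11}$$

The pair $(V_i',Z')$ can be computed from $V_i$, $Z^*$, $\Pi$, at most $d_i+d_1$ packets, and $W_j$. If both $1$ and $i$ belong to $R$, then $W_j$ is not needed. Since $H(W,W_j\mid V_i,Z^*)=H(W\mid V_i,Z^*)+1$, we get

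$$H(W,W_j\mid V_i',Z')\ge H(W\mid V_i,Z^*)+\chi_1\chi_i-H(\Pi\mid Z^*)-d_i-d_1.\tag{12}$$

Using $Z'$ in (7) gives

$$\Phi'-\Phi\ge\chi_1\Big(\frac{|R|}n-\frac z2\Big)-H(\Pi\mid Z^*)-d_1-\frac1n\sum_id_i.\tag{13}$$

Given the past, the first term has mean at least $z^2/2$.

Sum (13) over the intervals that start by time $t$ and take expectations. By (8), the left side telescopes to at most $\mathrm E[B(t)]$. The entropy terms are bounded by (10), with $H(W\mid V_1)\le B(T_j-1)$. Whether a slot is dirty is determined before its erasures, so each node receives $p\,\mathrm E[d(t)]$ dirty packets on average. The claim follows. ∎

Dirty slots raise the age, which leads to the main converse.

**Theorem 4.** *Let $K=1$, $k\ge1$ and $z=q^{2\ell}$. Every reliable scheme, over any finite alphabet, satisfies*

$$\Delta\ge\Delta^*+\gamma\big(1-C_0\bar Be^{-cn}\big),\qquad \gamma=\frac{\ell z^4}{32},\qquad C_0=\frac{2(2\ell+1)}{pz^2},$$

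*where $c=c(z)>0$ is the constant of Lemma 3.*

*Proof.* We first show that, on every sample path,

$$\sum_{j=1}^{J(t)}\psi(Y_j)+\sum_{u\le t}b(u)\ge\delta\ell\,\big(d(t)-m\big).\tag{14}$$

If $Y_j=m+v$ with $v\ge1$, then $\psi(Y_j)=(\ell+v)(\ell+v-1)/2\ge\ell v$. This pays for the $v$ late slots of that interval.

Next suppose that interval $j\ge2$ has $v$ dirty slots among its first $m$. They contribute at least $wY_{j-1}$ to $\sum_ub(u)$, where $w=\beta v\le\ell$. This is enough if $Y_{j-1}\ge\ell$. If $y=Y_{j-1}<\ell$, we also use $\psi(y)$:

$$\psi(y)+wy\ge\frac{(\ell-y)^2}2+wy\ge w\ell-\frac{w^2}2\ge\delta\ell v.$$

No term $\psi(Y_j)$ is used twice, since one use requires $Y_j>m$ and the other requires $Y_j<\ell$. We have omitted at most $m$ slots of the first interval. This proves (14).

Let $\rho_t=\mathrm E[J(t)]/(pt)$ and let $t\to\infty$ through regular times. By (2), $\rho_t\le1+o(1)$. Combining (4), (5), (14) and Lemma 4 gives

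$$\Delta-\Delta^*\ge\limsup\Big\{\delta\ell\Big(\frac{z^2}4\rho_t-\frac{(m+1)\bar Be^{-cn}}{2p}\Big)+p\binom{\ell+1}2(1-\rho_t)\Big\}.$$

Here $\delta\ell z^2/4=\gamma$ and $p\binom{\ell+1}2\ge\ell/2\ge\gamma$. The two terms involving $\rho_t$ thus sum to at least $\gamma-o(1)$. The remaining term is $-\gamma C_0\bar Be^{-cn}$. ∎

Fix $p$ and $\eta\in(0,\gamma)$. Theorems 2 and 4 show that, as $n\to\infty$, the least backlog compatible with $\Delta\le\Delta^*+\eta$ is $e^{\Theta(n)}$, uniformly over $1\le k\le n$. For $p\le1/2$ we have $z\ge1/16$, so both $c$ and $\gamma/\Delta^*$ are bounded below by positive absolute constants.

Theorem 4 also shows that feedback from the non-priority nodes is needed. Suppose a reliable scheme with finite ages listens only to the priority nodes. Adding non-priority nodes then changes neither $\bar B$ nor their common average age. Letting $n\to\infty$ shows that this age is at least $\Delta^*+\gamma$.

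For multi-packet updates, the argument of Lemma 4 gives the counterpart of Theorem 3. Its proof is in the Appendix.

**Corollary 1.** *Fix $K$, $h$ and $p$. Every reliable transparent scheme with service intervals of constant length $h$ has $\bar B\ge e^{\Omega(n)}$ as $n\to\infty$, even if $k=1$.*

## VI. Evaluation

Let $K=1$, let a slot last $p/\lambda$ seconds, and let $p\to0$. Measured in seconds, $\Delta^*$ tends to $3/(2\lambda)$. The bound of Theorem 1 for separately encoded updates tends to $(1+H_k/2)/\lambda$. The table evaluates these formulas in units of $1/\lambda$.

| Priority group size $k$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| Waiting for the priority group, (1) | 2.00 | 2.73 | 3.75 | 4.85 |
| Lower bound for separate encoding | 1.50 | 2.46 | 3.59 | 4.74 |
| Infimum over all reliable schemes | 1.50 | 1.50 | 1.50 | 1.50 |

Without a delivery guarantee, the source can sample in every slot and reach $1/\lambda$. In this limit, the guarantee therefore costs exactly a factor $3/2$ in age, whatever the number of nodes that require it.

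For multi-packet updates, the approximately age-optimal redundancy proposed in [2] satisfies

$$ph=K+\sqrt{qK\ln\frac{2K}{\pi q}}.$$

For $K\ge2$, the quantity under the root exceeds $q/4$, so the root exceeds $(q-\frac12)^+=(\frac12-p)^+$. After rounding $h$ up, Theorem 3 applies for every $p$ and every $K\ge2$. The tuned fixed redundancy scheme can thus always be made reliable with no change in age.

## VII. Conclusion

We have studied the cost of delivering every update in a multicast network with i.i.d. erasure links, public feedback and zero-error decoding. For single-packet updates, the infimum of the age equals that of a single reliable link, and approaching it takes a backlog exponential in the number of nodes. Our codes therefore identify a limit and are not practical protocols for large networks.

Three questions remain open. First, the gap $\gamma$ is small and has not been optimized, and we do not know the best age attainable with polynomial backlog. Second, for $K\ge2$ and $p<1/2$, Theorem 3 does not cover the range $K<ph\le K+\frac12-p$. Third, for $K\ge2$ we match fixed redundancy but do not determine the minimum age over all schemes.

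## Appendix

### Proof of Lemma 1

Group the intervals into *frames* of $L$ intervals, and the frames into *blocks* of $L$ frames. We choose $L>h$ at the end. All random choices use the shared seed. Let $P$ be the law of $n$ independent copies of $\xi$. It is positive on $\{K,\ldots,h\}^n$.

*Labels.* At the end of interval $j$, node $i$ has a deficit $D_{ij}$. Independently for each $i$, draw $\xi_{ij}$ from the conditional law of $\xi$ given $(Y,D)=(Y_j,D_{ij})$. Given $Y_j$, the pairs $(D_{ij},\xi_{ij})$ are independent across nodes, and the law of $\xi_{ij}$ does not depend on $Y_j$. The label vector $\boldsymbol\xi_j$ therefore has law $P$ and is independent of $Y_j$. By (6),

$$\mathrm E[D_{ij}\mid\boldsymbol\xi_j=a]=\mathrm E[D\mid\xi=a_i]\le(1-2\epsilon)g(a_i).\tag{15}$$

*Batch* $(f,a)$ consists of the updates of frame $f$ with label vector $a$.

*Transmission.* Mark each interval as *reserved* independently with probability $\epsilon$. Consider a slot of an unreserved interval in frame $f'$, preceded by exactly $r\ge K$ slots of that interval. Let $S$ be the set of nodes that received at least $K$ of those $r$ packets. Draw $a$ from $P$ conditioned on $\{i:a_i\le r\}=S$. Since $S$ has the law of this set under $P$, the unconditional law of $a$ is $P$.

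Assign the slot to stage $r$ of batch $(f'-h+r,a)$, provided that batch lies in the current block. If every node outside $S$ has decoded the batch, add to the current MDS symbol a linear combination of the symbols of the batch. Choose it to be linearly independent of what each node that has not decoded the batch knows about it. This is possible because a vector space over $\mathcal A$ is not a union of $n$ proper subspaces. In all other cases, add nothing.

A node outside $S$ cancels the combination and obtains the MDS symbol. A node in $S$ cancels the MDS symbol and obtains the combination. The scheme is therefore transparent. A node learns about old updates only while it holds the current one, so its age is the same as under the MDS code alone.

*Decoding a batch.* Fix a batch $(f,a)$ that is not in the last $h$ frames of its block. Its stages $r=h-1,\ldots,K$ occur in this order, in distinct later frames. Let $M_i$ be the total deficit of node $i$ in the batch. Let $G_i$ count the slots assigned to its stages $r\ge a_i$ in which node $i$ receives a packet.

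Suppose that $G_i\ge M_i$ for all $i$. We claim that all nodes with $a_i>r$ have decoded the batch before stage $r$. For $r=h-1$, this holds because $g(h)=0$, so (15) gives $M_i=0$ when $a_i=h$. If it holds for stages $h-1,\ldots,r$, then every slot of these stages carries a combination. A node with $a_i=r$ receives $G_i\ge M_i$ of them, and each is innovative until it decodes. This completes the induction, and after stage $K$ every node has decoded.

Say that the batch *fails* if $G_i<M_i$ for some $i$. By (15),

$$\mathrm E[M_i]\le(1-2\epsilon)LP(a)g(a_i),\qquad \mathrm{Var}[M_i]\le K^2LP(a).$$

For $r\ge a_i$, each interval of frame $f+h-r$ contributes to $G_i$ an independent Bernoulli variable with mean $(1-\epsilon)\Pr[Y>r]P(a)p$. Hence

$$\mathrm E[G_i]=(1-\epsilon)LP(a)g(a_i),\qquad \mathrm{Var}[G_i]\le hLP(a).$$

The variables $M_i$ and $G_i$ depend on different frames and are independent. For $a_i<h$ we have $g(a_i)\ge p\Pr[Y=h]>0$. Chebyshev's inequality and a union bound show that the batch fails with probability at most $nC_1/(LP(a))$, where $C_1$ depends on neither $n$ nor $L$.

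*Overflow.* Let $A$ count the updates of a block that lie in failed batches or in its last $h$ frames. A batch has at most $L$ updates, so

$$\mathrm E[A]\le hL+nC_1L\sum_a\frac1{P(a)}=hL+nC_1L\Big(\sum_{x=K}^h\frac1{\Pr[\xi=x]}\Big)^n.$$

At the end of the block, append the $KA$ symbols of these updates to a first-in first-out queue.

Whenever the first $K$ slots of a reserved interval reach all nodes and the interval continues, use its next slot to send the head of the queue. Remove that symbol if all nodes receive it. This does not affect any age. Let $U$ count the reserved intervals of the block that have at least $K+1$ slots, the first $K+1$ of which reach all nodes. Then

$$\mathrm E[U]=\epsilon L^2\Pr[Y>K]\,p^{n(K+1)}.$$

We can therefore choose $L=e^{O(n)}$ with $\mathrm E[U]\ge K\,\mathrm E[A]+1$.

The pairs $(A_\nu,U_\nu)$ of successive blocks are i.i.d., with both entries at most $L^2$. The queue length at the start of a block satisfies $Q_1=0$ and $Q_{\nu+1}=(Q_\nu-U_\nu)^++KA_\nu$. Squaring gives

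$$\mathrm E[Q_{\nu+1}^2]\le\mathrm E[Q_\nu^2]+(K^2+1)L^4-2\,\mathrm E[Q_\nu].$$

By telescoping, the average of $\mathrm E[Q_\nu]$ over any initial run of blocks is at most $(K^2+1)L^4/2$.

The backlog during block $\nu$ is at most $Q_\nu+L^2$, and a block lasts between $L^2$ and $hL^2$ slots. Hence

$$\bar B\le h\big((K^2+1)L^4/2+L^2\big)\le e^{Cn}.$$

Finally, $U_\nu>0$ infinitely often almost surely, so every queued symbol is delivered. ∎

### Proof of Lemma 2

Let $\tau_j=\Pr[N\ge K+j]-\Pr[N\le K-j]$. We must show that $\tau_1+\cdots+\tau_x>0$. Note that $\sum_{j\ge1}\tau_j=ph-K>0$.

Put $v=h-K+\frac12$ and $w=K+\frac12$. For $0\le j\le K$, let $r_j=\Pr[N=K+j]/\Pr[N=K-j]$. Then $r_0=1$, and for $1\le j\le\min(K,h-K)$,

$$\frac{r_j}{r_{j-1}}=\frac{p^2}{q^2}\cdot\frac{v^2-(j-\frac12)^2}{w^2-(j-\frac12)^2}.\tag{16}$$

Suppose that $h>2K$. Then $v>w$, so (16) is at least $(pv/(qw))^2$. The hypothesis gives $pv-qw=p(h+1)-K-\frac12>0$. Thus $r_j>1$ for $1\le j\le K$, and $\tau_1,\ldots,\tau_K$ are all positive.

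Suppose that $h\le2K$. Then $v\le w$, so (16) is nonincreasing in $j$. Also, $r_j=0$ for $j>h-K$. The differences $\Pr[N=K+j]-\Pr[N=K-j]$ are therefore nonnegative up to some index and nonpositive afterwards. Their tail sums $\tau_j$ are nonincreasing up to that index and nonpositive afterwards. So the positive $\tau_j$ precede all the others. Since the total is positive, every nonempty partial sum is positive. ∎

### Proof of Lemma 3

For a set $I$ of nodes, let $C_I$ be the common part [15] of $(V_i)_{i\in I}$. Explicitly, join two values of $W$ if they give the same $V_i$ for some $i\in I$, and let $C_I$ be the connected component containing $W$. A function of $W$ is determined by each $V_i$, $i\in I$, exactly when it is determined by $C_I$. In particular, $C_\emptyset=W$.

Define

$$\alpha_{I,i}=\frac{H(C_I\mid V_i,Z^*)}{H(C_I\mid Z^*)}\in[0,1],$$

with value $1$ if the denominator vanishes. These numbers do not depend on $R$. Since $C_{I\cup\{i\}}$ is a function of $C_I$ and also of $V_i$, its entropy given $Z^*$ is at most their conditional mutual information. That is,

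$$H(C_{I\cup\{i\}}\mid Z^*)\le(1-\alpha_{I,i})\,H(C_I\mid Z^*).\tag{17}$$

By (9), the sum $\sum_{i\in R}\alpha_{I,i}$ has mean at least $z^2n/2=(\beta+2\delta)n$. By Hoeffding's inequality, the bound

$$\sum_{i\in R}\alpha_{I,i}\ge(\beta+\delta)n\tag{18}$$

fails with probability at most $e^{-2\delta^2n}$.

Choose $\kappa\in(0,\frac12)$ whose binary entropy in nats is $\delta^2$. There are at most $e^{\delta^2n}$ sets with $|I|\le\kappa n$. So (18) holds for all of them with probability at least $1-e^{-\delta^2n}$.

On this event, let $\pi$ be as in the lemma. Suppose that $|I|\le\kappa n$ and that $C_I$ determines $\pi$. By (18), the nodes of $R$ that determine $\pi$ have $\alpha_{I,i}$ summing to at least $\delta n$. One of them has $\alpha_{I,i}\ge\delta$. After adding it to $I$, the new common part still determines $\pi$. By (17), its conditional entropy is at most $1-\delta$ times the previous one.

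Start from $I=\emptyset$ and perform $\lfloor\kappa n\rfloor+1$ such steps. This gives

$$H(\pi\mid Z^*)\le e^{-\delta\kappa n}H(W\mid Z^*)\le e^{-\delta\kappa n}H(W\mid V_1).$$

The lemma follows with $c=\min(\delta\kappa,\delta^2)$. ∎

### Proof of Corollary 1

By (2), $h>K$. In interval $j$, let $R$ be the set of nodes that receive the first $K-1$ packets and no others. Use (7) with $z=p^{K-1}q^{h-K+1}$, and keep the notation of the proof of Lemma 4. Each packet of the interval is $\pi(W_j)$, where the map $\pi:\mathcal A^K\to\mathcal A$ is a function of $W$.

Fix $i\in R$ and a slot of the interval. The erasures before that slot have a continuation of positive probability in which the slot is among the first $K$ receptions of node $i$, all within the interval. By transparency, these $K$ packets form a bijective function of $W_j$ whose inverse is determined by $V_i$. The map $\pi$ of the given slot does not depend on the continuation. Hence $V_i$ determines $\pi$, and (10) applies with $m=h$ to the list $\Pi$ of all the maps.

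Let $Z'$ consist of $Z^*$, $\Pi$ and the first $K-1$ packets, together with $W_j$ if $1\notin R$. Then $Z'$ determines $V_1'$.

If $1\in R$, then $W$ and the first $K$ packets determine $W_j$. The first $K-1$ packets therefore leave at most one packet of uncertainty about $W_j$ given $W$, and (11) holds. It also holds if $1\notin R$, since $Z'$ then contains $W_j$.

If both $1$ and $i$ belong to $R$, then $(V_i',Z')$ is determined by $V_i$, $Z^*$, $\Pi$ and $K-1$ packets. In every case it is determined by $V_i$, $Z^*$, $\Pi$ and $W_j$. So (12) and (13) hold with all $d_i=0$.

Summing over $J$ intervals and using (8) gives

$$K\,\mathrm E[B(Jh)]\ge\frac{z^2}2J-K(h+1)e^{-cn}\sum_{u<Jh}\mathrm E[B(u)].$$

Since $\bar B<\infty$, the left side is bounded along some sequence $J\to\infty$. Dividing by $Jh$ yields

$$\bar B\ge\frac{z^2e^{cn}}{2Kh(h+1)}.\qquad∎$$
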